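# A note on the self-concordance of a barrier for the p-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen, Roos and Terlaky lifted the $p$-order cone $\{(x,r)\in\mathbf R^l\times\mathbf R:\|x\|_p\le r\}$ by $l$ extra variables and gave a $(1+4l)$-self-concordant barrier for the lifted set. The standard proofs of such results rest on compatibility theorems, which estimate the third derivative term by term.

This note gives a short, self-contained proof of their theorem for all $p\ge1$ and $l\ge1$. At every interior point and in every direction, the first three derivatives of the barrier are exactly $-\operatorname{tr}M$, $\operatorname{tr}M^2$ and $-2\operatorname{tr}M^3$ for an explicit symmetric matrix $M$ of order $1+4l$. Convexity, self-concordance and the barrier parameter can then be read off from the eigenvalues of $M$.

## 1 Introduction

Let $p\ge1$ and $l\ge1$. Put $\alpha=1/p$ and $g(t,r)=t^\alpha r^{1-\alpha}$, where $g(t,r)=t$ if $p=1$. The lifted $p$-order cone of Andersen, Roos and Terlaky [1, (27)] is

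$$
Q=\Big\{(x,t,r)\in\mathbf R^l\times\mathbf R_+^l\times\mathbf R_+:\ \sum_{i=1}^l t_i\le r,\quad |x_i|\le g(t_i,r),\ \ i=1,\dots,l\Big\}.
$$

Eliminating $t$ leaves the constraint $\|x\|_p\le r$. Their barrier for $Q$ is

$$
F(x,t,r)=-\ln\Big(r-\sum_{i=1}^l t_i\Big)+\sum_{i=1}^l f(x_i,t_i,r), \tag{1}
$$

where, for scalar arguments with $t,r>0$ and $|x|<g(t,r)$,

$$
f(x,t,r)=-\ln\big(g(t,r)-x\big)-\ln\big(g(t,r)+x\big)-\ln t-\ln r. \tag{2}
$$

(We have corrected two misprints in [1]. The index $i$ is attached there to $r$ instead of $t$ in several places. There is also an extra minus sign before the second sum in (1), with which the function would not be a barrier.)

We use the usual definition [8]. A convex $C^3$ function $F$ on the interior of a closed convex set is a *$\nu$-self-concordant barrier* for the set if it tends to $+\infty$ at every boundary point and its derivatives along every line satisfy

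$$
|F'''|\le2\,(F'')^{3/2}\qquad\text{and}\qquad (F')^2\le\nu F''. \tag{3}
$$

The main theorem of [1] says that (1) is such a barrier for $Q$ with $\nu=1+4l$. It is derived there from the corresponding statement for $f$, whose proof is a reference to [3, Lemma 6]. The function $f$ is also known as Nesterov's barrier for the power cone [6]. The proof below uses no result about self-concordant functions.

The note is organized as follows. Section 2 expresses the derivatives of $f$ as traces. Section 3 deduces the theorem and compares the argument with earlier ones.

## 2 A trace formula

### 2.1 Derivatives along a line

Let $(x,t,r)$ move along a line in the domain of $f$. Thus $x$, $t$ and $r$ are affine functions of one parameter, and a prime denotes differentiation with respect to it. The logarithmic derivatives of the four arguments in (2) are

$$
u_1=\frac{g'-x'}{g-x},\qquad u_2=\frac{g'+x'}{g+x},\qquad a=\frac{t'}{t},\qquad b=\frac{r'}{r}.
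$$

We have $a'=-a^2$, $b'=-b^2$ and $g'=(\alpha a+(1-\alpha)b)\,g$. Differentiating twice more, and using $(a-b)'=-(a+b)(a-b)$, gives

$$
g''=-\alpha(1-\alpha)(a-b)^2g,\qquad g'''=-6(\beta a+\gamma b)\,g'', \tag{4}
$$

where

$$
\beta=\frac{2-\alpha}{6}>0,\qquad \gamma=\frac{1+\alpha}{6}>0,\qquad \beta+\gamma=\frac12 .
$$

In particular $g''\le0$, so the numbers

$$
v_1=\frac{-g''}{g-x},\qquad v_2=\frac{-g''}{g+x}
$$

are nonnegative. By the quotient rule and (4),

$$
u_j'=-u_j^2-v_j,\qquad v_j'=-(u_j+6\beta a+6\gamma b)\,v_j,\qquad j=1,2.
$$

Hence

$$
\begin{aligned}
-f'&=u_1+u_2+a+b,\\
f''&=u_1^2+u_2^2+a^2+b^2+v_1+v_2,\\
-\tfrac12f'''&=u_1^3+u_2^3+a^3+b^3+3\sum_{j=1}^2\big(\tfrac12u_j+\beta a+\gamma b\big)v_j .
\end{aligned} \tag{5}
$$

### 2.2 The matrix

The right-hand sides of (5) are the traces of the first three powers of one matrix.

**Proposition 2.1** *At any point of the domain of $f$ and in any direction, the real symmetric matrix*

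$$
M=\begin{bmatrix}
u_1&0&\sqrt{\beta v_1}&\sqrt{\gamma v_1}\\
0&u_2&\sqrt{\beta v_2}&\sqrt{\gamma v_2}\\
\sqrt{\beta v_1}&\sqrt{\beta v_2}&a&0\\
\sqrt{\gamma v_1}&\sqrt{\gamma v_2}&0&b
\end{bmatrix}
$$

*satisfies*

$$
f'=-\operatorname{tr}M,\qquad f''=\operatorname{tr}M^2,\qquad f'''=-2\operatorname{tr}M^3. \tag{6}
$$

**Proof:** Write $M=D+E$ with $D=\operatorname{diag}(u_1,u_2,a,b)$. The two diagonal $2\times2$ blocks of $E$ vanish, and hence so do those of $E^3$. Therefore

$$
\operatorname{tr}M=\operatorname{tr}D,\qquad
\operatorname{tr}M^2=\operatorname{tr}D^2+\operatorname{tr}E^2,\qquad
\operatorname{tr}M^3=\operatorname{tr}D^3+3\operatorname{tr}(DE^2).
$$

The diagonal entries of $E^2$ are the squared lengths of the rows of $E$. Since $\beta+\gamma=\frac12$, they are

$$
\tfrac12v_1,\qquad \tfrac12v_2,\qquad \beta(v_1+v_2),\qquad \gamma(v_1+v_2).
$$

Substituting them gives the three right-hand sides of (5). □

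## 3 The barrier for the p-order cone

The theorem of Andersen, Roos and Terlaky [1, Theorem 3.1] now follows.

**Theorem 3.1** *For all $p\ge1$ and $l\ge1$, the set $Q$ is closed and convex, and the function (1) is a $(1+4l)$-self-concordant barrier for $Q$. Its Hessian is positive definite.*

**Proof:** The function $g$ is continuous on $\mathbf R^2_+$ and concave by (4), so $Q$ is closed and convex. The arguments of the $1+4l$ logarithms in $F$ are continuous and nonnegative on $Q$. If one of them vanishes at a point, then an arbitrarily small change of one coordinate leads out of $Q$. The interior of $Q$ is therefore the set where all of them are positive, which contains $x=0$, $t_1=\dots=t_l=1$, $r=l+1$. Consequently $F$ is smooth on the interior and tends to $+\infty$ at every boundary point.

Fix an interior point and a direction. The first term of (1) satisfies (6) with the $1\times1$ matrix

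$$
M_0=\frac{r'-\sum_i t_i'}{r-\sum_i t_i}.
$$

By Proposition 2.1, each term $f(x_i,t_i,r)$ satisfies (6) with a symmetric $4\times4$ matrix $M_i$. Let $\lambda_1,\dots,\lambda_{1+4l}$ be the eigenvalues of $\operatorname{diag}(M_0,M_1,\dots,M_l)$. They are real, and

$$
F'=-\sum_k\lambda_k,\qquad F''=\sum_k\lambda_k^2,\qquad F'''=-2\sum_k\lambda_k^3 .
$$

Thus $F$ is convex. The first inequality in (3) holds because $|\lambda_k|\le(F'')^{1/2}$ for every $k$. The second, with $\nu=1+4l$, is the Cauchy–Schwarz inequality.

Finally, if $F''=0$, then every $M_i$ is zero. The entries $a$, $b$ and $u_1$ of $M_i$ then give $t_i'=r'=x_i'=0$ for $i=1,\dots,l$, so the direction is zero. □

Applied to a single block, the same eigenvalue argument gives the parameter $4$ for $f$, which is [1, Proposition 3.1].

The shortest earlier proof known to us uses the notion of compatibility of Nesterov and Nemirovskii. From (4) one checks that $g$ is $1$-compatible with $-\ln t-\ln r$. One then applies a composition theorem ([8, Proposition 5.1.7], [7, Theorem 5.4.4]) to obtain the result for $f$, and adds the barriers. The work lies in the composition theorem. Its proof bounds the terms of the third derivative separately, using the self-concordance of two auxiliary barriers and an inequality for recession directions. It then regroups the bounds into a cubic polynomial and maximizes that polynomial. The results of Fawzi and Saunderson [4] and of He, Saunderson and Fawzi [5] also cover $f$. They rely on the same composition theorem, together with integral representations of operator concave functions.

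The differentiation in Section 2.1 is standard and is common to the compatibility approach and ours. Proposition 2.1 replaces all the estimates that follow it by an identity, and it gives the parameter at the same time. The final step with eigenvalues is the classical argument for $-\ln\det$ (see [8] or [4, Example 2.1]). Bordered matrices have also been used to represent concave functions through Schur complements, for instance in [4, (15)–(16)]. What we have not found in the literature is the matrix of Proposition 2.1, which reproduces three derivatives of the barrier exactly and so makes the classical argument applicable.

We do not claim that $1+4l$ is the best parameter for $Q$. Other barriers for the three-dimensional power cone have parameter $3$, as shown by Chares [2] and by Roy and Xiao [9]. The optimal logarithmically homogeneous barrier parameter for that cone was recently determined by Zhang, Fu and Dai [10].

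## 4 Conclusion

Along any line through an interior point $z$ of $Q$, the barrier of Andersen, Roos and Terlaky satisfies

$$
F(z+sh)=F(z)-\ln\det(I+sM)+O(s^4),
$$

where $M$ is a symmetric matrix of order $1+4l$ that depends on $z$ and $h$. The inequalities defining a self-concordant barrier involve only three derivatives. They therefore hold for $F$ for the same reason as for $-\ln\det$, and the barrier parameter is the order of the matrix.
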